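# Matching While Learning: Second-Order Regret in Balanced and Imbalanced Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform with a limited supply of jobs must learn each worker's type from the $N$ jobs she performs. Johari, Kamble and Kanoria proved, under a generalized imbalance condition, that the optimal regret per worker lifetime is $(C+o(1))\log N$ when a certain constant $C$ is positive, and $O(\log\log N)$ when it is zero. We remove the condition and determine the next term. On every instance the optimal lifetime regret is $C^*\log N+D\sqrt{\log N}+o(\sqrt{\log N})$, where $C^*$ is a maximum over all optimal shadow prices and $D$ is the value of a Gaussian design problem. When $C^*=0$ the lifetime regret is bounded. On nondegenerate instances $D=0$, and we find the exact coefficient of $\log\log N$.

**Key words:** matching, learning, multi-armed bandit, capacity constraints, second-order asymptotics.

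## 1. Introduction

Labor platforms and online retailers learn about a new user by matching her. Each trial match consumes supply that another user could have had, so the cost of learning depends on the whole market. Johari, Kamble and Kanoria (2021), henceforth JKK, introduced a benchmark model of this problem. Workers of unknown type stay for $N$ periods, jobs of known type arrive at limited rates, and the platform maximizes its steady-state payoff.

Let $R_N$ be $N$ times the smallest achievable loss in payoff rate relative to a platform that knows all types. JKK assume *generalized imbalance*: no nonempty set of worker types has exactly the mass of a set of job types. Their main theorem gives a constant $C$ such that $R_N=(C+o(1))\log N$ if $C>0$, and $R_N=O(\log\log N)$ if $C=0$.

Our main result (Theorem 1) strengthens this theorem in three ways.

*First*, it covers every instance. In a balanced market the shadow prices need not be unique, and the correct constant $C^*$ comes from the optimal prices at which learning is most expensive. This constant cannot be obtained by continuity. We give a market in which $R_N$ grows logarithmically at exact balance and is bounded on both sides of it.

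*Second*, when $C^*=0$ we replace $O(\log\log N)$ by $O(1)$, which is the best possible order in general.

*Third*, we determine the second term. On every instance,
$$R_N=C^*\log N+D\sqrt{\log N}+o(\sqrt{\log N}).$$
The square-root term is the cost of evidence accumulating unevenly against several rival types. It vanishes when the underlying linear programs have unique solutions, and in that case
$$R_N=C^*\log N+C_2\log\log N+o(\log\log N).$$
Here $C_2$ is the cost of finding out which tests a worker needs before running them.

Section 2 reviews earlier work and Section 3 recalls the model. Section 4 defines the constants and our policies. Section 5 states the theorem, outlines its proof and gives examples, and Section 6 concludes. Complete proofs appear in the appendices.

## 2. Related literature

**Matching with learning.** JKK is the closest work, and we know of no later improvement of its main theorem. We take from it the model, the use of shadow prices, and the guess-then-confirm structure, which goes back to Chernoff (1959). Hsu et al. (2022) treat a related queueing model in which the platform knows less, and obtain a payoff gap of order roughly $N^{-1/2}$.

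**Bandits with finitely many hypotheses.** Without capacities, the first-order constant is due to Agrawal et al. (1989); see also Graves and Lai (1997). Bounded regret without capacities is studied by Agrawal et al., Lattimore and Munos (2014), and Jun and Zhang (2020). Jun and Zhang also show that conflicting exploration plans can force a $\log\log N$ term. Our $C_2$ is the exact coefficient of that effect in the present model.

**Second-order sequential analysis.** Gaussian square-root corrections are known for sequential tests (Keener 1984, Dragalin et al. 2000, Liu and Song 2026), as are conditions for bounded excess (Lalley and Lorden 1986). Peng and Cheng (2026, Proposition 1) give the square-root coefficient when the optimal allocation of experiments is unique. Their arguments hold back a $2/3$ power of the budget, price the remaining deficit by a linear program, and replan at halved budgets. Our policy uses the same three devices, and formula (8) is the regret analogue of their coefficient. Our general formula for $D$ needs neither unique allocations nor unique prices, and it accounts for the coupling of types through capacity.

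## 3. The model and the optimization problem

### 3.1. Preliminaries

**Workers and jobs.** The sets $\mathcal I$ of worker types and $\mathcal J$ of job types are finite. There is a unit mass of workers, of whom a fraction $\rho_i>0$ have type $i$. Each worker performs one job per period for $N$ periods. A type $j$ job performed by a type $i$ worker yields an independent Bernoulli payoff with mean $A(i,j)\in[0,1]$. A mass $\mu_j>0$ of type $j$ jobs is available per period. An empty job $\kappa\in\mathcal J$ has zero payoff and infinite capacity.

The platform knows $(\rho,\mu,A,N)$ and observes payoffs, but not worker types. We take the rows of $A$ to be distinct. This loses nothing, since types with equal rows can be merged.

**Policies.** A policy chooses a worker's next job from her own history, a restriction that JKK (Proposition 2) show to be without loss. Write $\mathbb P_i,\mathbb E_i$ for a worker of type $i$, and $n=(n_j)$ for her lifetime job counts. The routing matrix of a policy $\pi$ is $x_\pi(i,j)=\mathbb E_i n_j/N$. These matrices form a convex polytope (JKK, Proposition 1).

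We allow policies a private random seed, which adds no routing matrices. Indeed, the probability of a history is its likelihood under $i$ times a factor free of $i$. The conditional law of the next job given the history is therefore common to all types, and it defines an equivalent policy without a seed.

**Conventions.** Throughout, $t=\log N$, $N$ is large, and $\|\cdot\|$ is the maximum norm. Implied constants may depend on the instance and on fixed policy parameters, but not on $N$ or on prices. We use two classical facts.

- *Strict complementarity* (Goldman and Tucker 1956). A linear program with a finite optimum has an optimal primal–dual pair in which, for each inequality, exactly one of the slack and the multiplier is positive.
- *Hoffman's bound* (Hoffman 1952). The distance from a point to the solution set of a solvable system of linear inequalities is at most a constant times the largest violation. The constant depends only on the coefficient matrix.

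### 3.2. The optimization problem and regret

For a row-stochastic matrix $x$, let $V(x)=\sum_{i,j}\rho_ix(i,j)A(i,j)$ and $u_j(x)=\sum_i\rho_ix(i,j)$. A policy is *feasible* if $u(x_\pi)\le\mu$. Let $W^N$ be the maximum of $V(x_\pi)$ over feasible policies. Let $V^*$ be the maximum of $V(x)$ over all row-stochastic $x$ with $u(x)\le\mu$. We study
$$R_N=N(V^*-W^N).\tag{1}$$

### 3.3. The benchmark and its shadow prices

A price vector is a vector $p\ge0$ with $p_\kappa=0$; inner products with $p$ omit $\kappa$. Put
$$U_p(i)=\max_j\,[A(i,j)-p_j],\qquad \Delta_p(i,j)=U_p(i)-A(i,j)+p_j,\qquad g(p)=\sum_i\rho_iU_p(i)+p\cdot\mu .$$
By duality $\min g=V^*$, and the minimizers form a polytope $P^*$. Generalized imbalance makes $P^*$ a single point (JKK, Proposition 3), but we do not assume it.

Write $\Delta_p(i)$ for the vector $\Delta_p(i,\cdot)$, and define the price-adjusted regret $\mathrm{Reg}(\pi,p)=\sum_i\rho_i\,\Delta_p(i)\cdot\mathbb E_in$. Expanding the definitions gives
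$$\mathcal L(\pi,p):=N\big[V^*-V(x_\pi)+p\cdot(u(x_\pi)-\mu)\big]=\mathrm{Reg}(\pi,p)-N\,[g(p)-V^*].\tag{2}$$
In particular, an optimal feasible policy satisfies
$$R_N\ge\mathrm{Reg}(\pi,p)\qquad\text{for all }p\in P^*.\tag{3}$$

Let $\mathcal J(i)=\{j:\Delta_p(i,j)=0\text{ for all }p\in P^*\}$. Fix a strictly complementary optimal pair $(x^*,p^\circ)$ for the benchmark. By complementary slackness,
$$x^*(i,j)>0\iff j\in\mathcal J(i)\iff\Delta_{p^\circ}(i,j)=0.$$
Thus $\mathcal J(i)$ is nonempty, and consequently $\Delta_p(i,j)$ is affine in $p$ on $P^*$.

## 4. Guess–Design–Close (GDC): A second-order optimal policy

### 4.1. The price of evidence

Let $\mathrm{KL}(i,k|j)$ be the Kullback–Leibler divergence between Bernoulli laws with means $A(i,j)$ and $A(k,j)$. Write $i\ll k$ if it is finite for every $j$. Types $i$ and $k$ *agree* on a set of jobs if $A(i,j)=A(k,j)$ on that set. Define
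$$\mathrm{Str}(i)=\{k:\mathcal J(i)\not\subseteq\mathcal J(k)\},\qquad B(i)=\{k\in\mathrm{Str}(i):\ i\ll k,\ \ i\text{ and }k\text{ agree on }\mathcal J(i)\}.$$
If $k\in B(i)$, then $\Delta_{p^\circ}(k,\cdot)$ is constant on $\mathcal J(i)$, so $\mathcal J(i)\cap\mathcal J(k)=\emptyset$.

The *evidence* for $i$ from a collection of jobs is the vector of log-likelihood ratios of $i$ against the types in $B(i)$. Under $\mathbb P_i$, one type $j$ job yields evidence $K_i(\cdot,j)+S_i(\cdot,j)\zeta$, where $\zeta$ is the payoff standardized to mean zero and variance one, and
$$K_i(k,j)=\mathrm{KL}(i,k|j),\qquad S_i(k,j)=\sqrt{A(i,j)(1-A(i,j))}\;\log\frac{A(i,j)(1-A(k,j))}{A(k,j)(1-A(i,j))}.$$
If $A(i,j)\in\{0,1\}$ we set $S_i(\cdot,j)=0$ and $\zeta=0$. The cheapest way to buy evidence $z$ in expectation costs
$$v_{i,p}(z)=\min\{\Delta_p(i)\cdot b:\ b\ge0,\ K_ib\ge z\}=\max\{w\cdot z:\ w\ge0,\ K_i^\top w\le\Delta_p(i)\}.\tag{4}$$
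This is zero if $B(i)$ is empty. Let $\Omega_{i,p}$ be the set of optimal $w$ at $z=\mathbf 1$, and put $h_{i,p}(z)=\max_{w\in\Omega_{i,p}}w\cdot z$.

Fix $M\ge1$ such that every positive entry of every $K_i$ is at least $2/M$. Capping the coordinates of $b$ at $M\|z\|$ preserves feasibility in (4). Also, no row of $K_i$ is zero, so the dual feasible sets are uniformly bounded on $P^*$. Hence $v_{i,p}(z)$ is continuous in $p$, and $v_{i,p}$ and $h_{i,p}$ are Lipschitz in $z$ uniformly on $P^*$.

Let $Z_i=\{a\in[0,M]^{\mathcal J}:K_ia\ge\mathbf 1\}$, $Z=\prod_iZ_i$, and $\ell(a)=\max_{p\in P^*}\sum_i\rho_i\Delta_p(i)\cdot a_i$. Define
$$C^*=\max_{p\in P^*}\sum_i\rho_iv_{i,p}(\mathbf 1)=\min_{a\in Z}\ell(a),\tag{5}$$
where the second equality is the minimax theorem. Let $Q^*$ be the set of maximizing prices. Evaluating at $p^\circ$ shows that $C^*>0$ exactly when some $B(i)$ is nonempty.

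### 4.2. The second-order constants

A *Gaussian design* has a bounded number of rounds. In each round it uses a seed and its earlier observations to choose a job type $j$ and a size $b$ from a fixed finite subset of $[0,\infty)$. It then observes a fresh standard normal variable $G$. For each $j$, let $a_j$ be the sum of $b$, and $\Gamma_j$ the sum of $\sqrt b\,G$, over the rounds that use $j$.

A family of designs $(a_i,\Gamma_i)_{i\in\mathcal I}$ is *admissible* if $K_ia_i\ge\mathbf 1$ almost surely for every $i$, and $\ell(\mathbb Ea)\le C^*$. Define
$$D=\inf_{\text{admissible families}}\ \sup_{p\in Q^*}\ \sum_i\rho_i\,\mathbb E\,h_{i,p}(-S_i\Gamma_i).\tag{6}$$
A deterministic minimizer in (5) is admissible, so $D<\infty$. Since $\mathbb E\Gamma_i=0$, we have $D\ge0$.

**Definition 1.** An instance is *nondegenerate* if $P^*$ is a single point and, for each $i$, program (4) at $z=\mathbf 1$ has a unique dual solution $w_i$ and a unique primal solution $a_i^*$ that vanishes on $\mathcal J(i)$.

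On such instances we drop the subscript $p$. Each $h_i$ is linear, so $D=0$. Let $\bar\Delta(i)=\Delta(i)-K_i^\top w_i\ge0$. By strict complementarity, $\bar\Delta(i)$ vanishes exactly on $\mathcal J_2(i):=\mathcal J(i)\cup\operatorname{supp}a_i^*$, and $w_i(k)>0$ exactly when $(K_ia_i^*)_k=1$.

Consider the types $k$ with $i\ll k$ that agree with $i$ on $\mathcal J_2(i)$. Those with $\Delta(k)\cdot a_i^*>v_k(\mathbf 1)$ form a set $B_2(i)$: for them, the tests meant for $i$ are wasteful. We call the others, including $i$ itself, *twins* of $i$. Define
$$C_2=\sum_i\rho_i\min\Big\{\bar\Delta(i)\cdot b:\ b\ge0,\ \sum_jb_j\mathrm{KL}(i,k|j)\ge1\text{ for all }k\in B_2(i)\Big\},\tag{7}$$
and let $b_i^*$ attain the $i$th minimum.

### 4.3. Estimates and capacity constraints

A *sweep* assigns one job of each type. The *estimate* is a type of maximum likelihood. An estimate $i$ is *clean* if every type $k$ of positive likelihood satisfies $i\ll k$.

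**Lemma 1.** *There is $\beta<1$ such that the following hold under $\mathbb P_k$, for every $k$ and every policy.*

*(i) If the policy starts with $m$ sweeps, then with probability at least $1-2|\mathcal I|\beta^m$ the estimate is clean and equal to $k$ from then on.*

*(ii) For $i\ne k$, the expected number of periods in which the estimate is $i$ and the assigned job has $A(i,j)\ne A(k,j)$ is at most $1/(1-\beta)$.*

Let $\mathcal Y$ be the set of row-stochastic matrices whose $i$th row is supported in $\mathcal J(i)$. It contains $x^*$ in its relative interior. Fix $\delta_0>0$ and a finite set $\mathcal Y_0$ in that relative interior, whose convex hull contains the Euclidean ball of radius $\delta_0$ about $x^*$ in the affine hull of $\mathcal Y$.

Call policies $\pi_{p,y}$, indexed by $N$, $p\in P^*$ and $y\in\mathcal Y_0$, *accurate* if for all large $N$,
$$\|x_{\pi_{p,y}}-y\|_2\le\delta_0\qquad\text{and}\qquad\operatorname{dist}(x_{\pi_{p,y}},\mathcal Y)=O(t/N).$$
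They need not be feasible.

**Lemma 2.** *For accurate policies, $R_N\le\sup_{p,y}\mathrm{Reg}(\pi_{p,y},p)+o(1)$.*

### 4.4. Definition of the policies

The parameters are $p\in P^*$, $y\in\mathcal Y_0$, an admissible family, a scale $s\in\{0,\ t-t^{2/3}\}$, and constants $\delta\in(0,1]$ and $H$. We take $H$ large in terms of $\delta$ and the instance, and put $m=\lceil H\log t\rceil$. Choose shares $\theta_1,\dots,\theta_q$ with
$$\theta_{r+1}=\theta_r/2,\qquad\sum_r\theta_r=t-s+m^{2/3},\qquad m\le\theta_q<3m.$$

To run a Gaussian design on payoffs, we use the quantile coupling between a standard normal $G$ and the standardized sum $T$ of $\nu$ payoffs under $\mathbb P_i$. With a seed, one can generate $G$ from the payoffs, or the payoffs from $G$. The central limit theorem and uniform integrability give $\mathbb E|T-G|\to0$ as $\nu\to\infty$. If $\nu=0$ or the payoffs are deterministic, $G$ is drawn independently.

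> **Policy GDC**
>
> *Guess.* Make $m$ sweeps and let $i$ be the estimate. If it is not clean, go to Fallback.
>
> *Design.* Run the design for $i$. Answer each request $(j,b)$ by assigning $\lceil sb\rceil$ type $j$ jobs and returning the coupled normal variable. Let $\xi_0$ be the evidence from this stage minus $K_i$ times its vector of job counts.
>
> *Close.* Call Close$(i,s,\xi_0)$. If it succeeds, give the label $i$ and go to Exploit.
>
> *Fallback.* Make $\lceil Ht\rceil$ fresh sweeps and take their estimate as the label.
>
> *Exploit.* Draw all remaining jobs from $y(\text{label},\cdot)$.

> **Routine Close$(i,s,\xi_0)$.** Fail at once if any payoff is impossible under $i$.
>
> 1. For $r=1,\dots,q$: fail if $\|\xi_{r-1}\|>\delta\theta_r$. Otherwise take $b_r\in[0,2M\theta_r]^{\mathcal J}$ optimal for $v_{i,p}(\theta_r\mathbf 1-\xi_{r-1})$. Round its coordinates to adjacent integers, at random and without bias, and assign those jobs. Let $\xi_r$ be their evidence minus $K_ib_r$.
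> 2. If $\|\xi_q\|>m^{2/3}$, assign the jobs $\lceil2ma\rceil$, where $a\in Z_i$ is optimal for $v_{i,p}(\mathbf 1)$.
> 3. Assign $\lceil Ht\rceil$ jobs of each type in $\mathcal J(i)$.
> 4. Succeed if the jobs since the guess give $i$ a log-likelihood ratio of at least $t$ against every $k\in\mathrm{Str}(i)$ with $i\ll k$. Otherwise fail.

Each batch in step 1 buys its share of the evidence and cancels the noise of the preceding batch.

**Lemma 3.** *Suppose that when Close is called, $\|\xi_0\|\le\delta\theta_1$. Suppose also that the jobs since the guess have given evidence at least $s\mathbf 1+\xi_0$, and a log-likelihood ratio at least $-t$ against every $k$ with $i\ll k$. Then, under $\mathbb P_i$, Close fails with probability $O(t^{-3})$, and step 2 uses $O(m^{2/3})$ jobs in expectation.*

The initial sweeps cost order $\log\log N$. To attain $C_2$ on a nondegenerate instance, we replace them by a cheaper screening test.

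> **Screened GDC**, with parameter $\varepsilon>0$
>
> 1. Make $\lceil\sqrt m\rceil$ sweeps and guess their estimate $i$.
> 2. Assign the jobs $\sigma_i=\lceil(1+\varepsilon)b_i^*\log t\rceil+m\mathbf 1_{\mathcal J_2(i)}$, and let $\xi_0$ be their evidence. The guess *passes* if it was clean, these payoffs are possible under $i$, and they give a log-likelihood ratio of at least $\log t$ against every non-twin $k$ with $i\ll k$.
> 3. If the guess passes, enter GDC at Close$(i,0,\xi_0)$. Otherwise discard the data and run GDC with $s=0$.

## 5. Main result

**Theorem 1.** *Fix any instance $(\rho,\mu,A)$, and let $N\to\infty$.*

*(a) With $C^*$ and $D$ as in (5) and (6),*
$$N(V^*-W^N)=C^*\log N+D\sqrt{\log N}+o\big(\sqrt{\log N}\big).$$

*(b) If $C^*=0$, then $V^*-W^N=O(1/N)$. If also $\bigcap_i\mathcal J(i)=\emptyset$, then $V^*-W^N=\Theta(1/N)$.*

*(c) If the instance is nondegenerate, then with $C_2$ as in (7),*
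$$N(V^*-W^N)=C^*\log N+C_2\log\log N+o(\log\log N).$$

**Remark 1.** Under generalized imbalance, $C^*$ is the constant $C$ of JKK. Their program also has constraints for $k\in\mathrm{Str}(i)\setminus B(i)$. These can be met for free with jobs in $\mathcal J(i)$ or, when a divergence is infinite, at arbitrarily small cost.

**Remark 2.** Suppose $P^*=\{p\}$ and each optimal allocation $a_i^*$ is unique outside $\mathcal J(i)$. Every admissible design then has $a_i=a_i^*$ outside $\mathcal J(i)$ almost surely. Since $\exp(z\cdot\Gamma_i-\frac12\sum_jz_j^2a_{ij})$ has mean one for every $z$, the corresponding coordinates of $\Gamma_i$ are independent normals. Therefore
$$D=\sum_i\rho_i\,\mathbb E\max_{w\in\Omega_{i,p}}w\cdot X_i,\qquad X_i\sim\mathcal N\big(0,\ S_i\operatorname{diag}(a_i^*)S_i^\top\big).\tag{8}$$

### 5.1. Proof sketch

*Lower bound on regret.* A good policy must collect evidence of about $t$ against each type in $B(i)$. Pricing this requirement path by path with (4) gives $C^*t$ plus a noise term. We simulate the policy by Gaussian designs and repair them so that they become exactly admissible. The noise term is then at least $(D-o(1))\sqrt t$. For part (c), a type in $B_2(i)$ can be given the tests meant for $i$ only with probability $O(\log t/t)$. This forces a further log-likelihood ratio of about $\log t$.

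*Upper bound on regret.* Lemma 2 removes the capacity constraints. GDC then attains (a), and screened GDC attains (c). The lemma tolerates a small constant probability of a harmless wrong label, so a greedy policy with a constant number of initial sweeps attains (b).

### 5.2. Each new term occurs

Below, $\mathrm{kl}$ is the Bernoulli divergence and $k_0=\mathrm{kl}(0.5,0.8)=\log(5/4)$. We omit the empty job.

**Example 1 (balance is costly).** Take two equally likely types with rows $(0.5,0.6)$ and $(0.5,0.8)$, and $\mu_1=2$. If $\mu_2>1/2$, job 2 lies in both sets $\mathcal J(i)$ and separates the types. If $\mu_2<1/2$, then $\mathcal J(1)=\{1\}$ and $\mathcal J(2)=\{1,2\}$. In both cases every $B(i)$ is empty, so $R_N=O(1)$.

At $\mu_2=1/2$, the optimal prices are $p_1=0$ and $p_2\in[0.1,0.3]$. Now $\mathcal J(i)=\{i\}$, $B(1)=\{2\}$ and $B(2)=\emptyset$. The maximum in (5) is at $p_2=0.3$, so $C^*=0.1/\mathrm{kl}(0.6,0.8)\approx0.956$.

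The next two examples have three equally likely types and all capacities equal to 2. Generalized imbalance holds, prices are zero, only $B(1)$ is nonempty, and $C^*=1/(30k_0)$.

**Example 2 (a square-root term).** Take rows $(0.6,0.5,0.2)$, $(0.6,0.8,0.2)$ and $(0.6,0.2,0.8)$. Then $B(1)=\{2,3\}$ and $a_1^*=(0,1/k_0,0)$. The optimal duals are all $w\ge0$ with $w_2+w_3=0.1/k_0$, and $S_1(\cdot,2)=(-\log2,\log2)$. By (8),
$$D=\frac{\log2}{30\,k_0^{3/2}}\sqrt{\frac2\pi}\approx0.175.$$

**Example 3 (an iterated-logarithm term).** Take rows $(0.6,0.5,0.2)$, $(0.6,0.5,0.6)$ and $(0.6,0.8,0.2)$. The instance is nondegenerate, with $B(1)=\{3\}$ and $B_2(1)=\{2\}$. Only job 3 separates types 1 and 2, so $C_2=0.4/(3\,\mathrm{kl}(0.2,0.6))\approx0.398$.

## 6. Conclusion

We have determined the optimal lifetime regret up to $o(\sqrt{\log N})$ on all instances, and up to $o(\log\log N)$ on nondegenerate ones. Two questions remain. We have no closed form for $D$ in general. We also do not know the order of the second term on degenerate instances with $C^*>0$ and $D=0$, where the testing results of Peng and Cheng (2026) suggest that many powers of $\log N$ may occur. Our policies are designed for large $N$, and we make no claim about short lifetimes.

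## A. Appendix to Section 4

### A.1. Proof of Lemma 1: Accuracy of the estimate

Let $\Lambda$ be the square root of the likelihood ratio of $i$ to $k$. Under $\mathbb P_k$, a type $j$ job multiplies $\Lambda$ in conditional expectation by
$$\sqrt{A(i,j)A(k,j)}+\sqrt{(1-A(i,j))(1-A(k,j))}.$$
This factor is at most 1, and at most some $\beta<1$ whenever $A(i,j)\ne A(k,j)$. So $\Lambda$ is a nonnegative supermartingale starting at 1, and $\Lambda\ge1$ whenever the estimate is $i$. Summing its expected decrements proves (ii).

After $m$ sweeps $\mathbb E_k\Lambda\le\beta^m$, so $\Lambda$ subsequently reaches 1 with probability at most $\beta^m$. If $k\not\ll k'$, each sweep reduces the likelihood of $k'$ to zero with probability bounded away from zero. Enlarging $\beta$ and taking a union bound proves (i). ∎

### A.2. Proof of Lemma 2: Removing the capacity constraints

Routing matrices of policies form a polytope, and always assigning $\kappa$ is feasible. Linear programming duality therefore gives $R_N=\max_p\min_\pi\mathcal L(\pi,p)$. Fix a price vector $p$. Let $p'$ be a nearest point of $P^*$ and $d=\|p-p'\|$. Since $g$ is a maximum of finitely many affine functions, Hoffman's bound gives $g(p)-V^*\ge c_1d$ with $c_1>0$.

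*Distant prices.* Let $\pi$ make $\lceil t/\log(1/\beta)\rceil$ sweeps and then repeat a job that is best for the estimate at prices $p$. By Lemma 1, $\mathrm{Reg}(\pi,p)\le c_2t(1+d)$. By (2), $\mathcal L(\pi,p)\le0$ whenever $d\ge2c_2t/(c_1N)$ and $N$ is large.

*Nearby prices.* Otherwise $d=O(t/N)$. Put $f(x)=(p-p')\cdot u(x)$, and let $\|f\|_{\mathcal Y}$ be its Euclidean norm on the directions parallel to $\mathcal Y$. Some $y\in\mathcal Y_0$ has $f(y)\le f(x^*)-\delta_0\|f\|_{\mathcal Y}$.

Take $\pi=\pi_{p',y}$, and let $z$ be the Euclidean projection of $x_\pi$ onto $\mathcal Y$. Then $\|z-y\|_2\le\delta_0$, so $f(z)\le f(x^*)$, and hence $f(x_\pi)\le f(x^*)+O(dt/N)$. Complementary slackness gives
$$(p-p')\cdot(u(x^*)-\mu)=p\cdot(u(x^*)-\mu)\le0.$$
It follows that
$$\mathcal L(\pi,p)=\mathrm{Reg}(\pi,p')+N(p-p')\cdot(u(x_\pi)-\mu)\le\mathrm{Reg}(\pi,p')+O(t^2/N).\qquad∎$$

### A.3. Proof of Lemma 3: The closing routine

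Given the past, $\xi_r$ has mean zero. It is a bounded rounding error plus a sum of $O(\theta_r)$ bounded centered terms. By Hoeffding's inequality, $\|\xi_r\|>\delta\theta_r/2$ has probability $O(e^{-c\theta_r})$, with $c>0$ independent of $H$. So step 1 fails with probability $O(e^{-cm})$.

If step 1 is completed, the evidence since the guess is at least
$$s\mathbf 1+\xi_0+\sum_r(\theta_r\mathbf 1-\xi_{r-1}+\xi_r)=(t+m^{2/3})\mathbf 1+\xi_q.$$
This is at least $t\mathbf 1$ unless step 2 is used. By Chebyshev's inequality, step 2 is used with probability $O(m^{-1/3})$, and it takes $O(m)$ jobs. Outside an event of probability $O(e^{-cm})$, we have $\|\xi_q\|\le m$, and step 2, if used, adds at least $m\mathbf 1$. Step 3 leaves the evidence unchanged. This settles $k\in B(i)$.

Any other $k$ tested in step 4 differs from $i$ somewhere on $\mathcal J(i)$. Every job has nonnegative mean log-likelihood ratio against $k$, and step 3 contributes mean at least $3t$ when $H$ is large. The centered part is a martingale with $O(t)$ bounded increments, so it falls below $-t$ with probability exponentially small in $t$. Taking $cH\ge3$ completes the proof. ∎

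## B. Appendix to Section 5: Proof of Theorem 1

### B.1. Lower bounds on regret

Let $\pi$ be an optimal feasible policy for lifetime $N$. In proving a lower bound we may discard those $N$ for which $R_N$ already exceeds its main terms. We therefore assume $R_N\le C^*t+O(\sqrt t)$.

Under $\mathbb P_i$, put $n_j'=\min(n_j,\lfloor Mt\rfloor)$. Let $\xi$ be the evidence from the first $n_j'$ jobs of each type $j$, minus $K_in'$.

**Lemma 4.** *We have $\mathbb E_i\xi=0$ and $\|\xi\|=O(t)$. For each fixed $\varepsilon>0$, $\mathbb P_i(\|\xi\|>\varepsilon t)$ is exponentially small in $t$. With probability $1-O(t^{-2})$,*
$$K_in'+\xi\ge(t-3\log t)\mathbf 1.\tag{9}$$

*Proof.* Draw the payoffs of each job type in advance. Whether a given payoff is used does not depend on its value, so $\mathbb E_i\xi=0$. Hoeffding's maximal inequality for the first $\lfloor Mt\rfloor$ payoffs of each type gives the tail bound.

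Fix $k\in B(i)$, and let $L$ be the lifetime log-likelihood ratio of $i$ against $k$. Let $\mathcal E$ be the event that more than half of the jobs lie in $\mathcal J(i)$. By (3) at $p^\circ$, each type receives $O(t)$ jobs outside its own set $\mathcal J(\cdot)$ in expectation. Since $\mathcal J(i)\cap\mathcal J(k)=\emptyset$, both $\mathbb P_i(\mathcal E^c)$ and $\mathbb P_k(\mathcal E)$ are $O(t/N)$. Changing measure,
$$\mathbb P_i(L<t-3\log t)\le\mathbb P_i(\mathcal E^c)+Nt^{-3}\,\mathbb P_k(\mathcal E)=O(t^{-2}).$$
If $n_j'=n_j$ for all $j$ with $K_i(k,j)>0$, coordinate $k$ of the left side of (9) equals $L$. Otherwise it is at least $2t-O(1)-\|\xi\|$, and the tail bound applies. ∎

On the event (9), program (4) gives, for every $p\in P^*$,
$$\Delta_p(i)\cdot n\ \ge\ \Delta_p(i)\cdot n'\ \ge\ (t-3\log t)\,v_{i,p}(\mathbf 1)+h_{i,p}(-\xi).\tag{10}$$

The next lemma makes nearly admissible designs exactly admissible.

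**Lemma 5.** *Suppose a sequence of families of Gaussian designs has uniformly bounded allocations, $\mathbb E\operatorname{dist}(a_i,Z_i)\to0$ for each $i$, and $\limsup\ell(\mathbb Ea)\le C^*$. Then it can be coupled with admissible families $(\tilde a_i,\tilde\Gamma_i)$ such that $\mathbb E\|\tilde\Gamma_i-\Gamma_i\|\to0$.*

*Proof.* Let $Z^*$ be the set of minimizers of $\ell$ on $Z$, and let $a^\circ$ lie in its relative interior. Let $F=\prod_iF_i$ be the smallest face of $Z$ containing $a^\circ$. Then $Z^*\subseteq F$, and $a^\circ$ is in the relative interior of $F$. By convexity and compactness, $\operatorname{dist}(\mathbb Ea,Z^*)\to0$.

Write $F_i=\{a\in Z_i:f_i(a)=0\}$, where $f_i$ is affine and nonnegative on $Z_i$. The mean of $f_i(a_i)$ tends to zero, and so does the mean of its negative part. Thus $\mathbb E|f_i(a_i)|\to0$, and Hoffman's bound gives $\mathbb E\operatorname{dist}(a_i,F_i)\to0$.

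*Step 1: moving each allocation into its face.* Fix $i$ and write $(a,\Gamma)$ for its design. Let $F_i^\downarrow$ be the set of nonnegative vectors dominated by a point of $F_i$. Within the nonnegative orthant, it is defined by finitely many inequalities $e\cdot b\le c$ with $e\ge0$.

When the design requests $(j,b)$, buy only the largest size $b'\le b$ that keeps the cumulative purchase in $F_i^\downarrow$, and observe $G'$. Return to the design a standard normal $G$ satisfying
$$\sqrt b\,G=\sqrt{b'}\,G'+\sqrt{b-b'}\,G'',$$
where $G''$ is an independent normal drawn from the seed. The simulated design keeps its original law.

Let $a'\le a$ be the total purchase. If $a_j'<a_j$, some inequality with $e_j>0$ became tight and stayed tight. Hence
$$e_j(a_j-a_j')\le e\cdot(a-a')=e\cdot a-c=O(\operatorname{dist}(a,F_i)).$$
The system $a''\in F_i$, $a''\ge a'$ is solvable. By Hoffman's bound it has a solution with
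$$\|a''-a'\|=O(\operatorname{dist}(a',F_i))=O(\operatorname{dist}(a,F_i)).$$
Buy $a''-a'$ in $|\mathcal J|$ further rounds. Only finitely many sizes can occur, so the result $(a'',\Gamma'')$ is a Gaussian design. By orthogonality of martingale increments,
$$\mathbb E\|\Gamma''-\Gamma\|_2^2=\mathbb E\big(\|a-a'\|_1+\|a''-a'\|_1\big)\to0.$$

*Step 2: correcting the mean.* Let $\bar a\in F$ be the mean allocation of the new family. Let $z$ be a nearest point of $Z^*$, and put $\eta=\|z-\bar a\|^{1/2}\to0$. If $\eta=0$, the family is admissible. Otherwise set
$$\hat a=a^\circ+\frac{1-\eta}{\eta}(z-\bar a).$$
This point lies in the affine hull of $F$ and tends to $a^\circ$, so it eventually belongs to $F$. With probability $\eta$, replace design $i$ by the deterministic design $\hat a_i$. The mean allocation becomes $(1-\eta)z+\eta a^\circ\in Z^*$, and each $\Gamma_i''$ changes by $O(\eta)$ in $L^1$. ∎

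**Proposition 1.** $R_N\ge C^*t+D\sqrt t-o(\sqrt t)$.

*Proof.* Take expectations in (10). The exceptional event contributes $O(1/t)$, so (3) gives
$$R_N\ge C^*t+\sup_{p\in Q^*}\sum_i\rho_i\mathbb E_ih_{i,p}(-\xi)-O(\log t).\tag{11}$$
Lemma 4 and Hoffman's bound give $\mathbb E_i\operatorname{dist}(n'/t,Z_i)\to0$. By (3), also $\ell((\mathbb E_in'/t)_i)\le R_N/t\le C^*+o(1)$.

Fix $\eta\in(0,1)$ and put $\nu=\lceil\eta t\rceil$. For each $i$, build a Gaussian design that simulates $\pi$ under $\mathbb P_i$. Whenever $\pi$ needs one of its first $\lfloor Mt\rfloor$ type $j$ payoffs and none is in stock, request $(j,\eta)$. Convert the observation into $\nu$ payoffs by the quantile coupling. Generate later payoffs from the seed. This takes at most $|\mathcal J|\lceil M/\eta\rceil$ rounds, and $\|a_i-n'/t\|\le\eta+o(1)$.

Fewer than $\nu$ stocked payoffs of each type remain unread. Given the simulated history, they are independent with their original law, so their centered sum is $O(\sqrt\nu)$ in $L^2$. Together with the coupling, this gives
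$$\mathbb E\|\xi/\sqrt t-S_i\Gamma_i\|\le O(\sqrt\eta)+o(1).$$
Let $\eta\to0$ sufficiently slowly with $N$ and apply Lemma 5. We obtain admissible families with $\mathbb E\|\xi/\sqrt t-S_i\tilde\Gamma_i\|\to0$. The functions $h_{i,p}$ are positively homogeneous and uniformly Lipschitz, so the supremum in (11) is at least $(D-o(1))\sqrt t$. ∎

**Proposition 2.** *On a nondegenerate instance, $R_N\ge C^*t+(C_2-o(1))\log t$.*

*Proof.* We may assume $R_N\le C^*t+O(\log t)$. For each $i$, stop the history as soon as $\lceil N/4\rceil$ jobs outside $\mathcal J(i)$ have been assigned. Let $\mathcal E_i$ be the event that this never happens, and let $\hat n_i$ be the $\mathbb P_i$-expected job counts of the stopped history. For any event $\mathcal E$ determined by that history, the chain rule and data processing (Kaufmann et al. 2016, Lemma 1) give
$$\sum_j\hat n_{ij}\mathrm{KL}(i,k|j)\ge\mathbb P_i(\mathcal E)\log\frac1{\mathbb P_k(\mathcal E)}-\log2.\tag{12}$$

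*Step 1: the leading term, up to a constant.* Let $\alpha_i$ be the $\mathbb P_i$-probability that at least $N/2$ jobs lie outside $\mathcal J(i)$. Counting the jobs after the stop shows that, for some $c>0$,
$$\Delta(i)\cdot\mathbb E_in\ \ge\ w_i\cdot K_i\hat n_i+\bar\Delta(i)\cdot\hat n_i+cN\alpha_i.$$
We have $\mathbb P_i(\mathcal E_i)=1-O(t/N)$. For $k\in B(i)$, we have $\mathbb P_k(\mathcal E_i)\le\alpha_k\le(1+N\alpha_k)/N$. So (12) yields
$$(K_i\hat n_i)_k\ge t-\log(1+N\alpha_k)-O(1).$$
Sum over $i$ with weights $\rho_i$. For positive $c,c'$, the function $cz-c'\log(1+z)$ is bounded below on $z\ge0$. Therefore
$$R_N\ge C^*t+\sum_i\rho_i\bar\Delta(i)\cdot\hat n_i-O(1).\tag{13}$$

*Step 2: excess testing is rare.* Under $\mathbb P_k$, put
$$Y_k=\Delta(k)\cdot n+w_k\cdot\xi-(t-3\log t)v_k(\mathbf 1).$$
By (10), $Y_k\ge0$ with probability $1-O(t^{-2})$, and always $Y_k\ge-O(t)$. By (3), $\sum_k\rho_k\mathbb E_kY_k\le O(\log t)$. Hence $\mathbb E_k|Y_k|=O(\log t)$. Markov's inequality and Lemma 4 give, for each fixed $\varepsilon>0$,
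$$\mathbb P_k\big(\Delta(k)\cdot n\ge(v_k(\mathbf 1)+\varepsilon)t\big)=O(\log t/t).\tag{14}$$

*Step 3: the second term.* By Lemma 4 and (14), under $\mathbb P_i$ the bounded vector $n'/t$ is feasible and optimal for $v_i(\mathbf 1)$ up to errors that vanish in probability. By compactness and uniqueness, it converges in probability to $a_i^*$ outside $\mathcal J(i)$. Thus, for fixed $\varepsilon>0$, the event
$$\mathcal E=\mathcal E_i\cap\{n\ge(1-\varepsilon)ta_i^*\}$$
has $\mathbb P_i(\mathcal E)\to1$. It is determined by the stopped history.

If $k\in B_2(i)$, then $\Delta(k)\cdot a_i^*>v_k(\mathbf 1)$. For small $\varepsilon$, (14) therefore gives $\mathbb P_k(\mathcal E)=O(\log t/t)$. By (12),
$$\sum_j\hat n_{ij}\mathrm{KL}(i,k|j)\ge(1-o(1))\log t\qquad\text{for all }k\in B_2(i).$$
Combining this with (7) and (13) proves the claim. ∎

### B.2. Upper bounds on regret

Both versions of GDC assign $O(t)$ jobs before Exploit. By Lemma 1, their label is correct with probability $1-o(1)$.

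Under $\mathbb P_k$, a label $i$ with $k\in\mathrm{Str}(i)$ has probability $O(1/N)$. For Fallback, this follows from Lemma 1. For Close, a clean guess implies $i\ll k$, so success requires the likelihood ratio of $i$ to $k$ to reach $N$. That ratio is a nonnegative supermartingale starting at 1, so this has probability at most $1/N$.

Every other label leads only to jobs in $\mathcal J(k)$. Hence both versions are accurate, and Exploit contributes $O(1)$ to $\mathrm{Reg}$. By Lemma 2 it remains to bound the price-adjusted regret before Exploit, which we call the *cost*.

**Proposition 3.** $R_N\le C^*t+D\sqrt t+o(\sqrt t)$.

*Proof.* Fix an admissible family. Let $D'$ be its objective value in (6), and put $X_i=S_i\Gamma_i$. Use GDC with $s=t-t^{2/3}$ and $\delta=1$.

The guess is correct and clean with probability $1-O(t^{-3})$, and we condition on this event. Since $K_ia_i\ge\mathbf 1$, the Design stage gives evidence at least $s\mathbf 1+\xi_0$. Azuma's inequality gives the other hypotheses of Lemma 3 outside an event of probability $O(e^{-ct^{1/3}})$. So wrong guesses and Fallback contribute $o(1)$ to the cost.

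Averaged over types, Design costs at most $s\,\ell(\mathbb Ea)+O(1)\le sC^*+O(1)$. For $r\ge2$, the noise $\xi_{r-1}$ is $O(\sqrt{\theta_r})$ in $L^1$, so batch $r$ costs at most $\theta_rC^*+O(\sqrt{\theta_r})$. These errors sum to $O(t^{1/3})$. Guess and step 2 of Close cost $O(\log t)$, and step 3 is free.

The coupling gives $\mathbb E_i\|\xi_0-\sqrt s\,X_i\|=o(\sqrt t)$. Batch 1 therefore costs at most $\theta_1\Phi(\sqrt s/\theta_1)+o(\sqrt t)$, where
$$\Phi(\epsilon)=\max_{p\in P^*}\sum_i\rho_i\,\mathbb E\,v_{i,p}(\mathbf 1-\epsilon X_i).$$

We claim that $\Phi(\epsilon)\le C^*+\epsilon D'+o(\epsilon)$ as $\epsilon\downarrow0$. Put
$$\psi_\epsilon(p)=\epsilon^{-1}\sum_i\rho_i\,\mathbb E\big[v_{i,p}(\mathbf 1-\epsilon X_i)-v_{i,p}(\mathbf 1)\big].$$
These functions are uniformly bounded and continuous in $p$. By convexity, they decrease to $\sum_i\rho_i\mathbb Eh_{i,p}(-X_i)$ as $\epsilon\downarrow0$. If $p_\epsilon$ attains $\Phi(\epsilon)$, then $\Phi(\epsilon)\le C^*+\epsilon\psi_\epsilon(p_\epsilon)$, and every limit point $\bar p$ of $p_\epsilon$ lies in $Q^*$. Along a subsequence converging to $\bar p$, monotonicity gives $\limsup\psi_\epsilon(p_\epsilon)\le\psi_{\epsilon'}(\bar p)$ for each fixed $\epsilon'>0$. Letting $\epsilon'\downarrow0$ proves the claim.

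Since $\sqrt s/\theta_1\to0$, the total cost is at most $C^*t+D'\sqrt t+o(\sqrt t)$, uniformly in $p$ and $y$. Apply Lemma 2 and let $D'$ decrease to $D$. ∎

**Proposition 4.** *If $C^*=0$, then $R_N=O(1)$.*

*Proof.* For $y\in\mathcal Y_0$, use the following greedy policy. Make $m_0$ sweeps, where $m_0$ is a constant. In each later period let $i$ be the current estimate. Draw the job from $y(i,\cdot)$ if $i$ is clean, and uniformly otherwise. By Lemma 1(i), $\|x_\pi-y\|_2\le\delta_0$ for large $N$ if $m_0$ is large enough.

Under $\mathbb P_k$, each later period is of one of three kinds.

1. The estimate is $i\ne k$, and it is either not clean or differs from $k$ on $\mathcal J(i)$. Since $y(i,\cdot)$ is positive on $\mathcal J(i)$, the job separates $i$ from $k$ with probability bounded below. By Lemma 1(ii), there are $O(1)$ such periods in expectation.
2. The estimate is $k$ and is not clean. With probability bounded below, the period reduces another type's likelihood to zero permanently. There are again $O(1)$ such periods in expectation.
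3. The estimate $i$ is clean and agrees with $k$ on $\mathcal J(i)$. The true type has positive likelihood, so $i\ll k$. As $B(i)$ is empty, $\mathcal J(i)\subseteq\mathcal J(k)$, and the job lies in $\mathcal J(k)$.

Thus $O(1)$ jobs lie outside $\mathcal J(k)$ in expectation. The policies are accurate and have $\mathrm{Reg}=O(1)$ uniformly on $P^*$, so Lemma 2 applies. ∎

**Proposition 5.** *On a nondegenerate instance, $R_N\le C^*t+(C_2+o(1))\log t$.*

*Proof.* Each $w_i$ is the unique maximizer of $w\cdot\mathbf 1$ over a polytope. Choose $\delta$ so small that it remains optimal in (4) whenever $\|z-\mathbf 1\|\le\delta$. By complementary slackness, each batch $b_r$ is then supported on $\mathcal J_2(i)$. It also meets with equality every constraint $k'$ with $w_i(k')>0$.

*Step 1: the cost of Close for a twin.* Let $k$ be a twin of $i$. It agrees with $i$ on $\operatorname{supp}a_i^*$, and $K_ia_i^*\ge\mathbf 1$, so $k\notin B(i)$. Hence $\mathcal J(i)\subseteq\mathcal J(k)$. Any $k'\in B(k)$ then agrees with $i$ on $\mathcal J(i)$, has $\mathcal J(k')\cap\mathcal J(i)=\emptyset$, and satisfies $i\ll k\ll k'$. So $B(k)\subseteq B(i)$.

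On the columns $\mathcal J_2(i)$, the rows of $K_k$ equal the corresponding rows of $K_i$. Thus $a_i^*$ is feasible for $v_k(\mathbf 1)$, and it is optimal because $k\notin B_2(i)$. Extend $w_k$ by zero to $B(i)$. Complementary slackness gives $\Delta(k)=K_i^\top w_k$ on $\operatorname{supp}a_i^*$, and both sides vanish on $\mathcal J(i)$. It also shows that $w_k(k')>0$ implies $(K_ia_i^*)_{k'}=1$, and hence $w_i(k')>0$. Therefore
$$\Delta(k)\cdot b_r=w_k\cdot K_ib_r=\theta_rv_k(\mathbf 1)-w_k\cdot\xi_{r-1}.$$

Close uses only jobs in $\mathcal J_2(i)$, so given the past it has the same law under $k$ as under $i$. Suppose it is called with $s=0$ after $O(m)$ jobs since the guess, all with payoffs possible under $i$, and with $\xi_0$ equal to their evidence. Then Lemma 3 applies. For $r\ge1$, each $\xi_r$ is centered and is $O(t)$. The events that batch $r$ is run and batch $r+1$ is not, for $r<q$, are disjoint and have total probability $O(t^{-3})$. Summing over the batches, Close and Fallback together cost type $k$ at most
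$$t\,v_k(\mathbf 1)-w_k\cdot\xi_0+O(m^{2/3}).\tag{15}$$
Taking $i=k$ and $\xi_0=0$ shows that GDC with $s=0$ costs type $k$ at most $t\,v_k(\mathbf 1)+O(m)$.

*Step 2: screening.* Run screened GDC on a type $k$ worker. The first sweeps cost $O(\sqrt m)$ and give the clean guess $k$ with probability $1-o(1)$.

Condition on that guess. Against each non-twin that is tested, the log-likelihood ratio from $\sigma_k$ has variance $O(\log t)$. Its mean is at least $(1+\varepsilon)\log t$: by the choice of $b_k^*$ for types in $B_2(k)$, and because $H$ is large for types that differ from $k$ on $\mathcal J_2(k)$. So the guess passes with probability $1-o(1)$.

Since $\|\xi_0\|=O(m)$, a restart exceeds the bound (15) by at most $O(m)$. Using $\mathbb E_k\xi_0=K_k\sigma_k$, the conditional cost is at most
$$\Delta(k)\cdot\sigma_k+t\,v_k(\mathbf 1)-w_k\cdot K_k\sigma_k+o(m)=t\,v_k(\mathbf 1)+(1+\varepsilon)\,\bar\Delta(k)\cdot b_k^*\log t+o(\log t).$$

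Now condition on any other result of the first sweeps, with guess $i$. The test costs $O(m)$, and a restart costs at most $t\,v_k(\mathbf 1)+O(m)$. If $k$ is a twin of $i$, (15) gives the same bound after a pass. If $k$ is not a twin, a pass is impossible when $i\not\ll k$, and otherwise has probability at most $1/t$ by Markov's inequality. Such a pass costs $O(t)$. In every case the conditional cost is at most $t\,v_k(\mathbf 1)+O(m)$.

These other results have total probability $o(1)$, so they add $o(\log t)$. Average over $k$, apply Lemma 2, and let $\varepsilon\downarrow0$. ∎

*Proof of Theorem 1.* Propositions 1 and 3 give (a), and Propositions 2 and 5 give (c). Proposition 4 gives the upper bound in (b). For the lower bound in (b), the first job has the same law for all types. By (3),
$$R_N\ge\min_j\sum_i\rho_i\Delta_{p^\circ}(i,j),$$
which is positive when $\bigcap_i\mathcal J(i)=\emptyset$. ∎
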